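# Coarsened Spike Trains and Exact Temporal Dependency Detection: A Sharp Threshold at the Nyquist Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

To detect coupling between event sequences under a fluctuating background, one usually holds a coarse version of the source sequence fixed and looks for an effect of its remaining fine timing. We ask whether any fine timing remains when the coarse version is a kernel-smoothed spike train. Let the source have rate $\rho$, and let the kernel pass the frequencies below $B$. For a class of stationary processes that includes Poisson, linear Cox and linear Hawkes processes, the answer is all or nothing. If $\rho\le 2B$, the smoothed train almost surely determines every spike. If $\rho>2B$, it determines none. The same threshold governs testing when the source has a band-limited log-intensity and the target has an arbitrary background. Below it, every exact test of coupling is asymptotically powerless. Above it, an exact resampling test is consistent, even when the impact function is slower than the background.

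## 1 Introduction

Event sequences in neuroscience, finance and social networks often rise and fall together. The cause may be a direct influence of one sequence on another, described in a multivariate Hawkes process (MHP) by an impact function. It may also be a background that drives both.

Chen et al. (2023) compare two ways of separating these explanations. The jitter method conditions on spike counts in coarse windows and resamples the spike times. Their own method regresses the target intensity on the *coarsened* source train $\bar s=W*N$, where $W$ is a smoothing kernel. In both, a coarse summary stands in for the background, and the evidence for coupling comes from what the summary leaves out.

It is natural to combine the two, by conditioning on $\bar s$ as jitter conditions on counts, or by letting the regression depend on $\bar s$ in an arbitrary way. However, smoothing need not leave anything out. A spike train is a sum of unit masses, so its low frequencies may determine its high ones. In that case, a full adjustment for $\bar s$ removes the signal together with the background.

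In this paper, we determine when this happens. Our contributions are as follows.

- We prove that the coarsened train determines the spike train if and only if the firing rate is at most the Nyquist rate $2B$. The critical case is included.
- Above the threshold, we prove that two independent resamplings with the same coarsened train have no spike in common. It follows that the fully flexible regression is identifiable exactly in this regime.
- We show that the same threshold decides whether a consistent exact test of coupling exists, and we construct one when it does.

## 2 Related Work

**Conditional inference and Hawkes processes.** Interval jitter (Amarasingham et al., 2012) is exact for backgrounds that are constant on known windows. It has no rate threshold, since counts never determine spike times. Chen et al. (2023) use one linear term in $\bar s$ and approximate the resulting bias. Mossel and Sridhar (2026) recover Hawkes networks under smooth time-varying baselines, using impact functions that jump at lag zero. These works do not consider conditioning on a smoothed train.

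**Recovery from low frequencies.** On a circle, $2n+1$ Fourier coefficients determine $n$ spikes with unknown weights (Vetterli et al., 2002), which corresponds to $\rho\le B$. On the line, a real measure with no spectrum in $(-B,B)$ changes sign at asymptotic rate at least $2B$ (Eremenko and Novikov, 2004; see also Mitkovski and Poltoratski, 2015). This gives uniqueness for $\rho<B$, and lattices show that the constant is optimal for deterministic trains.

The closest work is Kim et al. (2018), who conclude that $\lceil n/2\rceil$ complex coefficients are the minimal set determining $n$ identical particles on a circle. Their count, like the dimension counts of analog compression (Wu and Verdú, 2010), suggests the value $2B$. We claim no novelty for the finite inversion, which we use in Appendix A.4. It does not settle the problem on the line: uniqueness can be lost in the limit, and the remaining freedom can shrink to nothing. To our knowledge, neither direction of the threshold was known there, even for the Poisson process.

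**Rigidity.** Ghosh and Lebowitz (2018) and Lachièze-Rey (2025) show that a process whose own spectrum has a gap is determined by part of its trajectory. Our processes need no spectral gap. Only the difference between two resamplings has one.

## 3 Analysis and Methods

### 3.1 Basic Concepts

We identify a simple point process $N$ with its set of spikes, and write $N(\varphi)=\sum_{t\in N}\varphi(t)$ and $\hat\varphi(\xi)=\int\varphi(t)e^{-2\pi i\xi t}dt$. A real Schwartz function $W$ has *bandwidth* $B\in(0,\infty)$ if $\{\hat W\ne0\}=(-B,B)$. The coarsened train is

$$\bar s(t)=\sum_{u\in N}W(t-u),\qquad t\in\mathbb R .$$

Let $\mathcal S_B=\{\varphi:\hat\varphi\in C_c^\infty(-B,B)\}$. Each element of $\mathcal S_B$ is the convolution of $W$ with a Schwartz function, and $W$ is a Schwartz limit of elements of $\mathcal S_B$. Hence $\bar s$ generates the $\sigma$-field $\mathcal F_B=\sigma(N(\varphi):\varphi\in\mathcal S_B)$.

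A *resampling* of $N$ given a $\sigma$-field is a process $N'$ that is conditionally independent of $N$ and has the same conditional law.

### 3.2 Coarsening under heterogeneous event dynamics

Let $N$ be stationary and ergodic with rate $\rho$. The regularity conditions are listed as Assumption 1 in Appendix A, followed by all proofs. They require a square-integrable intensity and that no spike be pinned down by the others. A further condition on count fluctuations is used only when $\rho=2B$.

**Proposition 1.** *Under Assumption 1, if $\rho\le2B$, then $N$ is almost surely a measurable function of $\bar s$.*

**Proposition 2.** *Under Assumption 1, if $\rho>2B$, then $N$ and its resampling given $\bar s$ almost surely have no spike in common. In particular, any countable set of times computed from $\bar s$ almost surely contains no spike.*

The recording may contain arbitrarily long stretches in which the local rate is far below $2B$. By Proposition 2, even their spikes are undetermined. Conversely, below the threshold, arbitrarily dense bursts are determined. Only the long-run rate matters.

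### 3.3 Representative Model

Fix a bounded impact function $h\ge0$ that vanishes outside $[0,\sigma]$ and has $\int h>0$. Given the source $N$, the target $Z$ is a Poisson process with intensity

$$\lambda_Z(t)=b(t)+c\,(h*N)(t),\qquad c\ge0. \tag{1}$$

Chen et al. (2023) fit $b=\beta_0+\beta_1\bar s$. The most flexible version of their regression is $b(t)=\Psi(\bar s(t+\cdot))$, where $\Psi\ge0$ is any measurable functional with finite mean.

**Corollary 1.** *Suppose that Assumption 1 holds and $\mathbb P(N(0,3\sigma)=0)>0$. In the flexible regression, the law of $(N,Z)$ determines $c$ if $\rho>2B$. If $\rho\le 2B$, every law in the model also arises with $c=0$.*

### 3.4 Proposed Method

We now observe a single trial on $[0,T)$, where $T$ is an integer. Let $m$ be the largest integer strictly below $BT$, and put

$$p_k=\sum_{t\in N\cap[0,T)}e^{2\pi ikt/T},\qquad Y_T=(p_0,\dots,p_m).$$

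The statistic $Y_T$ is equivalent to the circularly coarsened train.

Suppose that the source is Poisson on $[0,T)$ with intensity $e^{g}$, where $g$ is an unknown real trigonometric polynomial with frequencies $k/T$, $|k|\le m$. The target follows (1) with an arbitrary integrable $b\ge0$. A test is *exact* if its rejection probability equals $\alpha$ for all $g$ and $b$ when $c=0$. By continuity in $c$, every unbiased level-$\alpha$ test is exact.

The likelihood of the source is proportional to $e^{N(g)}$, so the law of $N$ given $Y_T$ does not depend on $g$. This gives the following analogue of jitter. Fix $K$ such that $\alpha(K+1)$ is a positive integer.

1. Draw $K$ independent surrogate trains from the law of $N$ given $Y_T$.
2. For the source and each surrogate, compute $S(N)=\sum_{t\in Z}\sum_{u\in N}h(t-u)$, the cross-correlogram weighted by $h$.
3. Reject if the source's value is among the largest $\alpha(K+1)$, breaking ties at random.

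The test is exact by exchangeability.

**Proposition 3.** *(i) For every exact test $\phi$ and all $g,b,c$,*

$$|\mathbb E\phi-\alpha|\le\mathbb P\big(N[0,T)>2m\big).$$

*(ii) Fix $c>0$ and let $T\to\infty$. Suppose that $e^g$ and $b$ are uniformly bounded and that $T^{-1}\int_0^Te^g\to\rho$. If $\rho<2B$, the power of every sequence of exact tests tends to $\alpha$. If $\rho>2B$, the power of the proposed test tends to one.*

No relation between $\sigma$ and $B$ is required, and $h$ may be infinitely smooth. Conditional inference therefore does not need the background to be slower than the coupling. In this model, it needs the source to fire more than twice per period of the fastest background component.

## 4 Examples

**Cox processes.** A Cox process with a stationary ergodic, square-integrable rate $\lambda$ is ergodic and satisfies parts (a) and (b) of Assumption 1. Indeed, given the background and the other spikes, a lone spike in an interval has density proportional to $\lambda$. Conditioning on $\lambda$ also gives part (c) whenever $\mathbb E(\int_0^t(\lambda-\rho))^4=O(t^2)$. This covers the Poisson process, and the sinusoidal and linear Cox backgrounds of Chen et al. (2023).

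**Multivariate Hawkes processes.** Consider one component of a stationary subcritical linear MHP with bounded nonnegative impact functions and constant or linear Cox baselines. It is a Poisson cluster process whose cluster size has all moments. It is therefore ergodic, its count cumulants are $O(t)$, and $\rho\int u^2\le\operatorname{Var}N(u)\le C\int u^2$ for $u\ge0$. These facts give (a) and (c). Given its family tree, a cluster has jointly absolutely continuous event times, so (b) follows from Mecke's formula.

**Regular spiking.** A uniformly shifted lattice of rate $\rho$ has a constant coarsened train as soon as $\rho\ge B$. Some condition on timing noise is thus necessary throughout the range $B\le\rho\le2B$.

**Gaussian smoothing.** A Gaussian kernel passes every frequency, so its coarsened train always determines $N$. The regression of Chen et al. (2023) therefore relies on the restricted form in which $\bar s$ enters. Their linear Cox simulation has a source rate of 40 spikes per second. There, a fully flexible adjustment is identifiable exactly when the kernel is cut off below 20 Hz.

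## 5 Conclusion

A coarsened spike train determines all of its spikes or none of them, with the change at the Nyquist rate. That rate also decides whether flexible background adjustment is identifiable and whether exact tests can detect coupling.

Our results concern exact observation, and we do not claim that recovery below the threshold is numerically stable. Proposition 3 does not exclude conservative or asymptotically valid tests in that regime. Efficient sampling of the surrogate trains remains open.

# Supplementary Material

## A Proofs

We begin with the regularity conditions. Standard facts on likelihoods, Palm measures and ergodic averages are taken from Daley and Vere-Jones (2003, 2008). The exponential transform in Lemma A.2 and the endpoint representation in Lemma A.3 are adapted from the Markov moment problem (Krein and Nudelman, 1977).

**Assumption 1.** $N$ is simple, stationary and ergodic, with rate $0<\rho<\infty$. Moreover:

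- **(a)** In some filtration, $N$ has a stochastic intensity $\lambda$ with $\sup_t\mathbb E\lambda(t)^2<\infty$.
- **(b)** For each bounded interval $I$, given $N$ outside $I$ and $N(I)=1$, the law of the spike in $I$ has no atoms.
- **(c)** If $\rho=2B$, there are $C,c_0>0$ such that $\mathbb E(N(0,t]-\rho t)^4\le Ct^2$ for $t\ge1$, and $\operatorname{Var}N(u)\ge c_0\int u^2$ for all bounded, compactly supported $u\ge0$.

Call a set $\Lambda\subset\mathbb R$ *tame* if $\Lambda[k,k+1]=O((1+|k|)^{1/2})$. Part (a) gives $\mathbb EN[0,1]^2<\infty$, so $N$ is almost surely tame by the Borel–Cantelli lemma. Call $\Lambda$ *thin* if

$$\liminf_{r\to\infty}\frac1{\log r}\int_1^r\frac{\Lambda[-s,s]-4Bs}{s}\,ds=-\infty .$$

Sets of density below $2B$ are thin. Thinness is preserved by taking subsets and by adding finitely many points.

Write $z=x+iy$ and $r=|z|$. Call a function $G$ on $\mathbb C\setminus\mathbb R$ *small* if, for some $C$ and all large $r$,

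$$\log|G(z)|\le\begin{cases}C\log r-2\pi B|y|,&|y|\ge\log^2r,\\ Cr^{2/3}\big(1+\log^+(1/|y|)\big),&0<|y|<\log^2r.\end{cases}$$

Linear combinations and products of small functions are small.

**Lemma A.1.** *A small meromorphic function on $\mathbb C$ whose poles are simple and lie in a thin set $\Lambda$ vanishes identically.*

*Proof.* The mean of $2\pi B|y|$ over $|z|=r$ is $4Br$, and the arcs with $|y|<\log^2r$ contribute $o(1)$ to the mean of either bound. So the mean of $\log|G|$ is at most $-4Br+O(\log r)$. If $G\not\equiv0$, Jensen's formula bounds the same mean below by $-\int_1^r\Lambda[-s,s]\,ds/s-O(1)$. This contradicts thinness. ∎

Fix a real $\psi\in\mathcal S_B$ with $\int\psi=1$, and set

$$\kappa(t)=\mathbf 1_{\{t\ge0\}}-\int_{-\infty}^t\psi,\qquad \Theta(\Lambda)=\exp\big(2\pi i\,(\kappa*\Lambda)(0)\big).$$

The function $\kappa$ is bounded and rapidly decreasing. For tame sets, write $\Lambda\sim\Lambda'$ if $\Lambda(\varphi)=\Lambda'(\varphi)$ for all $\varphi\in\mathcal S_B$.

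**Lemma A.2.** *Let $\Lambda\sim\Lambda'$ be distinct tame sets. Then $\Lambda\setminus\Lambda'$ is nonempty, and the following hold.*

1. *If $\Theta(\Lambda)=\Theta(\Lambda')$, then $\Lambda\setminus\Lambda'$ is not thin.*
2. *Otherwise, there is a meromorphic function $U$, whose poles are simple and form exactly the set $\Lambda\setminus\Lambda'$, such that $U-i\operatorname{sgn}y$ is small.*

*Proof.* Let $D=\kappa*(\Lambda'-\Lambda)$. Since $\kappa'=\delta_0-\psi$, we have $D'=\Lambda'-\Lambda$. So $D$ is a right-continuous step function with values in $\theta+\mathbb Z$ for some $\theta\in[0,1)$, and $\theta=0$ exactly in case 1. Also $D(t)=O((1+|t|)^{1/2})$, and $\int D\varphi=0$ for all $\varphi\in\mathcal S_B$. Define

$$L(z)=\int(D(t)-\theta)\Big(\frac1{z-t}+\frac t{1+t^2}\Big)dt,\qquad R=e^L .$$

We have $\int_a^b(z-t)^{-1}dt=\log\frac{z-a}{z-b}$, and $D-\theta$ is integer valued. Hence $R$ extends to a meromorphic function with simple zeros at $\Lambda'\setminus\Lambda$ and simple poles at $\Lambda\setminus\Lambda'$. It is nonconstant and satisfies $R(\bar z)=\overline{R(z)}$. Splitting the integral at $|t|=2r$ gives, for large $r$,

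$$|L(z)|\le Cr^{1/2}\big(\log r+\log^+(1/|y|)\big).\tag{2}$$

Now fix $z$ with $y\ge1$, and let

$$\Phi(\xi)=\int D(t)\,\frac{e^{2\pi i\xi(z-t)}}{(z-t)^2}\,dt .$$

Then $\Phi$ is continuous, $\Phi(0)=-L'(z)$, and $|\Phi(\xi)|\le Cr^{1/2}e^{-2\pi\xi y}$. For $\chi\in C_c^\infty(-B,B)$, two integrations by parts express $\int\Phi\chi''$ as the integral of $D$ against an element of $\mathcal S_B$, which is zero. So $\Phi$ is affine on $[0,B]$, and

$$\Phi(0)=\Phi(B)+y\big(\Phi(B-B/y)-\Phi(B)\big)=O(r^{3/2}e^{-2\pi By}).$$

Integrating $L'$, we obtain a constant $\ell$ with

$$L(z)=\ell+O(r^{3/2}e^{-2\pi By}),\qquad y\ge1.\tag{3}$$

Next, $\operatorname{Im}L(iy)=\pi\theta-\pi(P_y*D)(0)$, where $P_y$ is the Poisson kernel. Take $\varphi\in\mathcal S_B$ with $\hat\varphi=1$ near $0$. Then $\varphi*D=0$. Moreover, $P_y-P_y*\varphi$ has Fourier transform $(1-\hat\varphi)e^{-2\pi y|\xi|}$, so it tends to zero in the Schwartz space as $y\to\infty$. Hence $\operatorname{Im}\ell=\pi\theta$.

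If $\theta=0$, then $e^\ell$ is real, and $R-e^\ell$ is small by (2), (3) and symmetry. Lemma A.1 shows that $\Lambda\setminus\Lambda'$ is not thin, and so it is nonempty.

If $\theta\ne0$, take $U=(R-\operatorname{Re}e^\ell)/\operatorname{Im}e^\ell$. Then $U-i\operatorname{sgn}y$ is small, and so is $U^2+1$. If $U$ had no poles, Lemma A.1 would force $U^2+1\equiv0$, and $R$ would be constant. ∎

### A.1 Proof of Proposition 1

*Step 1: $N$ is almost surely thin.* For $\rho<2B$, this follows from the ergodic theorem. For $\rho=2B$, let

$$J(r)=\int_1^r\frac{N[-s,s]-2\rho s}{s}\,ds=N(u_r)-\mathbb EN(u_r),\qquad u_r(t)=\log^+\frac r{\max(1,|t|)}.$$

For $r\ge2$, part (c) gives $\mathbb EJ(r)^2\ge c_1r$ and, by Minkowski's inequality, $\mathbb EJ(r)^4\le Cr^2$. Since $J(r)$ is centered, Hölder's inequality yields $\mathbb EJ(r)^-=\frac12\mathbb E|J(r)|\ge c_2\sqrt r$. By the Paley–Zygmund inequality,

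$$\mathbb P\big(J(r)\le-c_3\sqrt r\big)\ge c_3>0.$$

With positive probability, this event occurs for infinitely many integers $r$, and then $N$ is thin. Since $N[-s,s]=O(s)$, a translation of $N$ changes $J(r)$ by $O(\log r)$. Thinness is therefore an invariant event, and it has probability one.

*Step 2: at most one position is ambiguous.* Call $x\in\Lambda$ *movable* if some tame $\Lambda'\sim\Lambda$ omits $x$. Let $\Lambda_0$ be tame and thin. We claim that at most one $x\notin\Lambda_0$ is movable in $\Lambda_0\cup\{x\}$.

Suppose that two distinct points $x_1,x_2$ are. Thinness excludes case 1 of Lemma A.2, so case 2 supplies functions $U_1,U_2$. Their difference is small, and its poles are simple and lie in the thin set $\Lambda_0\cup\{x_1,x_2\}$. By Lemma A.1, $U_1=U_2$. But $U_1$ has a pole at $x_1$ and $U_2$ does not. This proves the claim.

*Step 3.* Let $I$ be an interval with rational endpoints. By Step 2 and part (b), the event that $N(I)=1$ and this spike is movable has probability zero. (The event is analytic, hence universally measurable.) Every spike is alone in some such interval, so almost surely no spike is movable.

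By Lemma A.2, $N$ is then the only tame set with its coarsened train. Its resampling given $\bar s$ equals $N$, so its conditional law is a point mass. ∎

### A.2 Preliminary work for Propositions 2 and 3

Let $M=2m+1$, and let $Y_T^+$ consist of $Y_T$ and the sum of the spike times in $[0,T)$. For $t=(t_1,\dots,t_n)$, put

$$F(t)=\sum_jv(t_j)\in\mathbb R^M,\qquad v(s)=\Big(s,\ \big(\cos\tfrac{2\pi ks}T,\ \sin\tfrac{2\pi ks}T\big)_{k=1}^m\Big).$$

The components of $v'$ form a basis of the trigonometric polynomials of degree at most $m$. By the Vandermonde formula, the minor of $DF$ on a set $A$ of $M$ columns is

$$\Delta_A(t)=a_T\prod_{j<k,\ j,k\in A}\sin\frac{\pi(t_k-t_j)}T,$$

where $a_T\neq0$ is a constant. The next lemma says that, up to an exponential factor, $n-M$ spikes are independent of $F$.

**Lemma A.3.** *Let $n\ge M$. Let $I_1,\dots,I_n\subset[0,T]$ be closed intervals of length $\eta$, at mutual distance at least $\eta$ modulo $T$. Let $t$ be uniform on $Q=\prod_j I_j$. Then there is a set $A$ of size $M$ such that*

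$$\operatorname{Law}\big(F(t),t_{A^c}\big)\le3^ne^{\pi M}\,\operatorname{Unif}(F(Q))\otimes\operatorname{Unif}\Big(\prod_{j\notin A}I_j\Big).$$

*Proof.* We first compare values of a minor. Montgomery and Vaughan (1974) proved that, for reals $x_j$ separated by at least $\eta$, the matrix with entries $(x_j-x_k)^{-1}$ and zero diagonal has operator norm at most $\pi/\eta$. Apply this to $q$ consecutive $T$-translates of $(t_j)_{j\in A}$, divide by $q$, and let $q\to\infty$. The partial fraction expansion of the cotangent gives, whenever $|u_j|\le\eta$,

$$\Big|\sum_{j\ne k\in A}u_j\,\frac\pi T\cot\frac{\pi(t_j-t_k)}T\Big|\le\frac\pi\eta\cdot\eta\sqrt M\cdot\sqrt M=\pi M .$$

The sum is the derivative of $\log|\Delta_A|$ in the direction $u$. Therefore

$$\sup_Q|\Delta_A|\le e^{\pi M}\inf_Q|\Delta_A|.\tag{4}$$

Next we bound the volume of $F(Q)$. Given a point of $F(Q)$, choose a preimage with as many coordinates at endpoints as possible. Suppose that at least $M+1$ coordinates are interior. Select $M+1$ of them, freeze all the others, and maximize one selected coordinate over the resulting compact set of preimages.

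The other $M$ selected columns have a nonzero minor. By the implicit function theorem, the maximizer cannot have all $M+1$ selected coordinates interior. It thus has an additional endpoint, which is a contradiction.

So $F(Q)$ is covered by the images of the $M$-dimensional faces of $Q$, of which there are at most $3^n$. Choose $A$ to maximize $\sup_Q|\Delta_A|$. Then

$$|F(Q)|\le3^n\eta^M\sup_Q|\Delta_A|.\tag{5}$$

Finally, fix $t_{A^c}$. For two values of $t_A$, we have $F(t)-F(t')=\sum_{j\in A}(t_j-t_j')\bar v_j$, where $\bar v_j$ is the average of $v'$ between $t_j$ and $t'_j$. By multilinearity, $\det(\bar v_j)$ is an average of $\Delta_A$, which has constant nonzero sign on $Q$. Hence $t_A\mapsto F(t)$ is injective.

The conditional density of $F(t)$ given $t_{A^c}$ is therefore at most $(\eta^M\inf_Q|\Delta_A|)^{-1}$. By (4) and (5), this is at most $3^ne^{\pi M}/|F(Q)|$. ∎

**Lemma A.4.** *For all $\epsilon\in(0,1)$ and $C_0<\infty$, there is $\delta>0$ such that the following holds for all large $T$. Let $N$ be a point process on $[0,T)$ with a stochastic intensity satisfying $\mathbb E\lambda(t)^2\le C_0$. Let $\Gamma\subset[0,T)$ be a set that depends measurably on $Y_T^+$ and an independent random variable. Then*

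$$\mathbb P\big(|\Gamma|\le\delta T,\ N(\Gamma)\ge(2B+\epsilon)T\big)\le\epsilon .$$

*Proof.* Call the event $\mathcal E$, and replace $\Gamma$ by the empty set when $|\Gamma|>\delta T$. Fix $\beta>0$. We first bound the probability of $\mathcal E$ under the unit Poisson law $\Pi$.

Divide the circle $\mathbb R/T\mathbb Z$ into cells of length $\eta$, where $1/\eta$ is an even integer. Call a spike *crowded* if another spike lies in the same or an adjacent cell. The number $X$ of crowded spikes is at most $\sum_aX_a\mathbf 1_{\{X_a\ge2\}}$, where $X_a$ counts the spikes in cells $a$ and $a+1$.

The $X_a$ with even $a$ are independent Poisson$(2\eta)$ variables, as are those with odd $a$. For fixed $\beta'$, the Cauchy–Schwarz inequality gives

$$\mathbb E_\Pi e^{\beta'X}\le\big(1+O_{\beta'}(\eta^2)\big)^{T/(2\eta)}\le e^T$$

when $\eta$ is small. Taking $\beta'=2(\beta+1)/\epsilon$, we can fix $\eta$ so that $\Pi(X\ge\epsilon T/2)\le e^{-\beta T}$.

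Condition on the cell counts, the crowded spikes and the auxiliary variable. The remaining $n\le T/\eta$ spikes are uniform on a box as in Lemma A.3, and $\Gamma$ is a function of $F(t)$. Put $k=\lceil\epsilon T/4\rceil$. For large $T$, the event $\mathcal E\cap\{X<\epsilon T/2\}$ requires at least $M+k$ of these spikes to lie in $\Gamma$. In particular $n\ge M$, and at least $k$ spikes in $\Gamma$ have indices outside $A$.

Under the product law of Lemma A.3, a union bound shows that this has probability at most $(\delta T/\eta)^k/k!$. Thus, for $\delta$ small enough,

$$\Pi(\mathcal E)\le e^{-\beta T}+(3e^\pi)^{T/\eta}\Big(\frac{4e\delta}{\epsilon\eta}\Big)^{\epsilon T/4}\le2e^{-\beta T}.$$

Now let $N$ be general. Its intensity $\tilde\lambda$ in its own filtration on $[0,T)$ is a conditional expectation of $\lambda$. Since $x\log x-x+1\le(x-1)^2$,

$$\mathrm{KL}(\mathbb P\,\|\,\Pi)=\mathbb E\int_0^T(\tilde\lambda\log\tilde\lambda-\tilde\lambda+1)\,dt\le(C_0+1)T .$$

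The entropy inequality gives

$$\mathbb P(\mathcal E)\le\frac{\mathrm{KL}(\mathbb P\,\|\,\Pi)+\log2}{\log(1/\Pi(\mathcal E))}\le\frac{(C_0+1)T+\log2}{\beta T-\log2}.$$

It remains to take $\beta=2(C_0+1)/\epsilon$. ∎

**Lemma A.5.** *Let $\mu,\mu'$ be locally finite counting measures with $\mu(u,u+3\sigma)=0$, and let $u+2\sigma\le v\le\infty$. If $h*\mu=h*\mu'$ almost everywhere on $(u+\sigma,v+\sigma)$, then $\mu=\mu'$ on $[u+\sigma,v)$.*

*Proof.* Both convolutions vanish almost everywhere on $(u+\sigma,u+3\sigma)$. Since $h\ge0$, the measure $\mu'$ has no point in $[u+\sigma,u+2\sigma]$.

Suppose that $s\in(u+2\sigma,v)$ is the first later point at which the measures differ. Let $a$ be the left end of the essential support of $h$. For almost every $t$ slightly larger than $s+a$,

$$h*(\mu-\mu')(t)=(\mu-\mu')\{s\}\,h(t-s).$$

This is nonzero on a set of positive measure, a contradiction. ∎

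### A.3 Proof of Proposition 2 and Corollary 1

We work on the space of tame sets, with shifts $\tau_tN=N-t$ and Palm distribution $\mathbb P^0$. Let $\mathcal G_B$ be generated by $\mathcal F_B$ and $\Theta$. This $\sigma$-field is shift invariant, because

$$\Theta(\tau_tN)=\Theta(N)\exp\Big(-2\pi i\int_0^t\psi*N\Big).$$

On $\mathcal G_B$, take the Lebesgue decomposition $\mathbb P^0=\zeta\,\mathbb P+\mathbb P^0(\cdot\cap H)$, where $H\in\mathcal G_B$ and $\mathbb P(H)=0$.

*Step 1: $\rho\,\mathbb P^0(H)\le2B$.* Fix $\epsilon\in(0,1)$, take $\delta$ from Lemma A.4, and let $0<\gamma<\delta/3$. Choose a $[0,1]$-valued Lipschitz function $f$ of $\Theta$ and finitely many statistics $N(\varphi)$, $\varphi\in\mathcal S_B$, that is within $\gamma$ of $\mathbf 1_H$ in $L^1(\mathbb P+\mathbb P^0)$. Let $N^T$ be the periodic extension of $N\cap[0,T)$, and set

$$\Gamma_T=\{t\in[0,T):f(\tau_tN^T)>1/2\}.$$

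The $T$-periodization of any $\varphi\in\mathcal S_B$ is a trigonometric polynomial of degree at most $m$. Since $\kappa'=\delta_0-\psi$, the periodization of $\kappa$ is $\lfloor t/T\rfloor-t/T$ plus such a polynomial. The integer part does not affect $\Theta$. Hence $\Gamma_T$ is a function of $Y_T^+$.

By tameness and the rapid decay of $\kappa$ and the $\varphi$'s, almost surely $f(\tau_tN^T)-f(\tau_tN)\to0$ uniformly on $[\sqrt T,T-\sqrt T]$. The ergodic theorem now gives, almost surely,

$$\limsup_T\frac{|\Gamma_T|}T\le\mathbb P(f>\tfrac13)\le3\gamma<\delta,$$

$$\liminf_T\frac{N(\Gamma_T)}T\ge\rho\,\mathbb P^0(f>\tfrac23)\ge\rho\,(\mathbb P^0(H)-3\gamma).$$

Lemma A.4 forces $\rho(\mathbb P^0(H)-3\gamma)\le2B+\epsilon$. Let $\gamma\to0$ and then $\epsilon\to0$.

*Step 2: a resampling moves some spike.* Let $N_*=\{t\in N:\tau_tN\notin H\}$. By Step 1, its rate is at least $\rho-2B>0$, so by ergodicity it is almost surely nonempty. For $G\in\mathcal G_B$ and a bounded interval $I$, the refined Campbell formula gives

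$$\mathbb E[\mathbf 1_GN_*(I)]=\rho\int_I\mathbb E^0[\mathbf 1_{H^c}\,\mathbf 1_G\circ\tau_{-t}]\,dt=\mathbb E\Big[\mathbf 1_G\int_I\rho\,\zeta\circ\tau_t\,dt\Big].$$

Thus the conditional mean measure of $N_*$ given $\mathcal G_B$ is absolutely continuous. Let $N'$ be a resampling of $N$ given $\mathcal G_B$. It is countable and conditionally independent of $N_*$, so it almost surely misses $N_*$. In particular, $N'\ne N$.

*Step 3: it moves spikes at rate at least $2B$.* Almost surely, $N\sim N'$ and $\Theta(N)=\Theta(N')$. By Lemma A.2, $N\setminus N'$ is not thin. The pair $(N,N')$ is stationary because $\mathcal G_B$ is shift invariant. So $N\setminus N'$ has an almost sure density, which must be at least $2B$. Taking expectations,

$$\mathbb E(N\cap N')[0,1)\le\rho-2B.\tag{6}$$

*Step 4: raising the bandwidth.* For a $\sigma$-field $\mathcal G$, let $q(\mathcal G)$ be the left side of (6) when $N'$ is a resampling given $\mathcal G$. By dominated convergence along the dyadic partitions $\mathcal D_k$ of $[0,1)$,

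$$q(\mathcal G)=\lim_k\sum_{I\in\mathcal D_k}\mathbb E[N(I)N'(I)]=\lim_k\sum_{I\in\mathcal D_k}\mathbb E\big[\mathbb E[N(I)\mid\mathcal G]^2\big].$$

By Jensen's inequality, $q$ increases with $\mathcal G$. Steps 1–3 apply to every $B'\in(B,\rho/2)$, and $\mathcal F_B\subset\mathcal G_{B'}$. Hence $q(\mathcal F_B)\le\rho-2B'$. Letting $B'\uparrow\rho/2$ gives $q(\mathcal F_B)=0$, and stationarity gives the first assertion.

If a time computed from $\bar s$ were a spike with positive probability, it would be a common spike of $N$ and its resampling with positive probability. This gives the second assertion. ∎

*Proof of Corollary 1.* If $\rho\le2B$, then $(h*N)(0)$ is a function of $\bar s$. By stationarity, the impact term can be absorbed into $\Psi$.

Let $\rho>2B$. The law of $(N,Z)$ determines $\lambda_Z$ almost everywhere as a function of $N$. If two values of $c$ gave the same law, $(h*N)(t)$ would be a function of $\bar s$ for almost every $t$. A resampling given $\bar s$ would then satisfy $h*N'=h*N$ almost everywhere. By ergodicity, $N$ has an empty interval of length $3\sigma$. Lemma A.5 gives $N'=N$ on a half-line, contradicting Proposition 2. ∎

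### A.4 Proof of Proposition 3

*Part (i).* Let $n=p_0\le2m$, and let $e_k$ be the elementary symmetric functions of the numbers $e^{2\pi it/T}$, $t\in N$. Newton's identities recover $e_1,\dots,e_{\min(m,n)}$ from $Y_T$. If $n\le m$, this determines $N$.

If $m<n\le2m$, use the identity $e_{n-k}=e_n\overline{e_k}$. Almost surely $e_m\ne0$, so the case $k=m$ gives $e_n$, and the cases $k<m$ give the remaining coefficients. Hence $N$ is almost surely a function of $Y_T$ on $\{p_0\le2m\}$.

Let $\phi_b(N)$ be the mean of $\phi(N,Z)$ over a Poisson process $Z$ with intensity $b$. The source laws form an exponential family with statistic $Y_T$ and natural parameter space $\mathbb R^M$, so $Y_T$ is complete and sufficient (Lehmann and Romano, 2005). Exactness then gives $\mathbb E[\phi_b(N)\mid Y_T]=\alpha$. Thus $\phi_b(N)=\alpha$ almost surely on $\{p_0\le2m\}$.

We have $|\phi_b-\phi_{b'}|\le\|b-b'\|_1$. Using a countable dense set of backgrounds, we see that the identity holds for all $b$ simultaneously, outside a single null set. It therefore holds for $b+c\,h*N$. So the conditional rejection probability given $N$ is $\alpha$ on $\{p_0\le2m\}$, which proves (i).

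*Part (ii).* The case $\rho<2B$ follows from (i), because $p_0/T\to\rho$ in probability.

Let $\rho>2B$, and let $N'$ be one surrogate. Since $K$ is fixed, it suffices to show that $\mathbb P(S(N)>S(N'))\to1$. Put $x=h*N$ and $x'=h*N'$. Given $(N,N')$, the difference $S(N)-S(N')=Z(x-x')$ has variance $\int_0^T(b+cx)(x-x')^2$, whose expectation is $O(T)$. Its conditional mean is

$$\int_0^T(b+cx)(x-x')=\frac c2\int_0^T(x-x')^2+V(N)-V(N'),\qquad V(N)=\int_0^T\Big(bx+\frac c2x^2\Big).$$

The trains $N$ and $N'$ have the same law. The process $x$ has bounded moments and dependence range $\sigma$, so $\operatorname{Var}V(N)=O(T)$. Consequently,

$$S(N)-S(N')=\frac c2\int_0^T(x-x')^2+O_{\mathbb P}(\sqrt T).\tag{7}$$

It remains to show that the integral is of order $T$. Fix $0<\epsilon<\min\{1,(\rho-2B)/5\}$, and take $\delta$ from Lemma A.4. Put $d=\delta/(3\rho)$, and let $\Gamma$ be the open $d$-neighborhood of $N'$ in $[0,T)$. This set is a function of $Y_T$ and independent randomness, and $|\Gamma|\le2d\,p_0\le\delta T$ with probability tending to one. By Lemma A.4, with probability at least $1-\epsilon-o(1)$, at least $3\epsilon T$ spikes of $N$ lie outside $\Gamma$.

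For constants $w$ and $k_0$ chosen below, call such a spike $t$ *good* if:

1. the interval $[t-w-2\sigma,\ t+w+2\sigma]$ lies in $[0,T)$;
2. $N$ has an empty open interval of length $3\sigma$ inside $[t-w,t]$;
3. $N+N'$ has at most $k_0$ points in $[t-w-2\sigma,\ t+w+2\sigma]$.

Let $C_1$ bound $e^g$. By Mecke's formula, the expected number of spikes violating condition 2 is at most $C_1T(1-e^{-3C_1\sigma})^{\lfloor w/(3\sigma)\rfloor}$. By the Markov and Cauchy–Schwarz inequalities, the expected number violating condition 3 is at most $C_wT/k_0$. Choose $w$ and then $k_0$ to make both bounds at most $\epsilon^2T$. Condition 1 excludes $O_{\mathbb P}(1)$ spikes. So, with probability at least $1-3\epsilon-o(1)$, there are at least $\epsilon T/2$ good spikes.

Consider the pairs $(\mu,\mu')$ of counting measures on $[-w-\sigma,2\sigma]$ that satisfy all of the following:

- their total mass is at most $k_0$;
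- $\mu\{0\}\ge1$ and $\mu'(-d,d)=0$;
- $\mu(u,u+3\sigma)=0$ for some $u\in[-w,-3\sigma]$.

These pairs form a compact set in the weak topology. On it, $\int_{-w}^{2\sigma}(h*\mu-h*\mu')^2$ is continuous, because translation is continuous in $L^2$. It is positive by Lemma A.5 with $v=\sigma$. It therefore has a minimum $\gamma>0$, which does not depend on $T$.

Each good spike $t$ thus satisfies $\int_{t-w}^{t+2\sigma}(x-x')^2\ge\gamma$. By condition 3, no time lies in more than $k_0$ of these windows. Hence

$$\int_0^T(x-x')^2\ge\frac{\gamma\epsilon}{2k_0}\,T$$

with probability at least $1-3\epsilon-o(1)$. By (7), $\liminf_T\mathbb P(S(N)>S(N'))\ge1-3\epsilon$. Letting $\epsilon\to0$ completes the proof. ∎
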